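\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=27mm]{geometry}
\newcommand{\bJ}{\boldsymbol{J}}
\newcommand{\bB}{\boldsymbol{B}}
\newcommand{\bD}{\boldsymbol{D}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\bh}{\boldsymbol{h}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bra}{\langle}
\newcommand{\ket}{\rangle}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\DeclareMathOperator{\sgn}{sgn}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{\bf A Binary-Input Teacher for Which No Monotone Doubling\\
On-Line Rule Has a Power-Law Learning Curve}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
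The classical learning curves of large perceptrons, including the optimal on-line law $E\sim0.88/t$, assume Gaussian local fields. We show that for uniform binary inputs no power law survives in general, even if the rule is optimised afresh for the teacher at hand. We consider all rules whose update strength is a non-negative, non-increasing function of the student's margin and grows by at most a fixed factor when a negative margin is doubled. They include the Hebbian, perceptron, AdaTron and optimal on-line rules, and stochastic gradient descent on the hinge and logistic losses. The function, the learning rate and the weight decay may change at every step, with full knowledge of the teacher. We construct one noise-free teacher for which, from a random start and after $Nt$ steps with $N\to\infty$ inputs: $(i)$ every such on-line rule has error at least $t^{-C/\log\log t}$ for all large $t$, $(ii)$ so does every such batch rule under a speed limit, and $(iii)$ the ordinary perceptron rule has time-averaged error at most $t^{-c/\log\log t}$. Here optimisation can therefore improve only the constant in the exponent. Earlier work is discussed in the last section, and two calculations are placed in an appendix.
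\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Supervised Learning with Binary Inputs}

A student perceptron with weights $\bJ\in\mathbb{R}^N$ is trained to reproduce the answers $T(\bxi)=\sgn(\bB\cdot\bxi)$ of a teacher, where $\sgn(0)=1$. The training set is complete: questions $\bxi$ are uniform on $\{-1,1\}^N$, and $\bra\ldots\ket$ denotes the average over them. The student's margin and generalization error are
\[
m=T(\bxi)\,\bJ\cdot\bxi,\qquad E(\bJ)=\Pr[m<0]+\tfrac12\Pr[m=0].
\]
Iteration steps are labelled by $\mu$, and time is $t=\mu/N$.

Mace and Coolen give a systematic account of this model for $N\to\infty$. With a constant learning rate the on-line perceptron rule has an error of order $t^{-1/3}$. Optimising the rate improves this to $4/\pi t$, optimising the whole rule gives $0.88/t$, and the batch perceptron rule converges exponentially. These results assume that $\bJ\cdot\bxi$ and $\bB\cdot\bxi$ are jointly Gaussian. Mace and Coolen point out that the assumption fails when the teacher's components decay quickly, and they set such teachers aside.

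One might expect that such a teacher merely calls for a different optimisation. There is certainly enough information: for any teacher, a student consistent with $Nt$ examples has error $O(t^{-1}\log t)$. It is known that teachers with very unequal weights slow down the perceptron rule at a constant rate. But that obstacle is one of precision, and a decreasing learning rate can reach any precision after logarithmically many halvings. We ask whether a power law can always be restored by tuning the rule.

\subsection{Monotone Doubling Rules}

Fix $p\geq1$. We call $f:\mathbb{R}\to[0,\infty)$ {\em admissible} if
\begin{equation}
f\ \text{is non-increasing},\qquad f(2u)\leq2^pf(u)\quad\text{for all }u<0 .
\label{eq:class}
\end{equation}
No continuity or boundedness is required. The rules to be studied are
\begin{equation}
\begin{array}{ll}
\text{On-Line:}&\bJ_{\mu+1}=\bJ_\mu+N^{-1}\,T(\bxi^\mu)\,\bxi^\mu f_\mu\big(T(\bxi^\mu)\bJ_\mu\cdot\bxi^\mu\big)\\[2mm]
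\text{Batch:}&\bJ_{\mu+1}=\bJ_\mu+N^{-1}\big\bra T(\bxi)\,\bxi\,f_\mu\big(T(\bxi)\bJ_\mu\cdot\bxi\big)\big\ket
\end{array}
\label{eq:rules}
\end{equation}
Each $f_\mu$ is admissible and is chosen before the fresh question $\bxi^\mu$ is drawn. Otherwise it may depend in any way on $N$, on the teacher and on the entire past. The learning rate is part of $f_\mu$.

The following are admissible with $p=1$, for any rate $\eta\geq0$ and any width $\kappa>0$:
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{ll@{\qquad\qquad}ll}
Hebbian & $\eta$ & Hinge loss & $\eta\,\one[u\leq\kappa]$\\
Perceptron & $\eta\,\one[u\leq0]$ & Squared hinge loss & $\eta\max(\kappa-u,0)$\\
AdaTron & $\eta\max(-u,0)$ & Logistic loss & $\eta/(1+e^{u/\kappa})$
\end{tabular}
\end{center}
So is the optimal rule of the Gaussian theory. It has the form $f(u)=\eta R(-u/\kappa)$, with $1/R(x)=\int_0^\infty e^{-xy-y^2/2}dy$. Clearly $R$ increases. So does $x/R(x)=\int_0^\infty e^{-y-y^2/2x^2}dy$ for $x>0$, whence $R(2x)\leq2R(x)$.

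Weight decay and spherical normalisation are covered as well. They multiply $\bJ$ by a positive factor, which leaves $E$ unchanged. The factor can be divided out of (\ref{eq:rules}), because $u\mapsto f(\lambda u)/\lambda$ is admissible together with $f$ for any $\lambda>0$.

We call the start {\em uninformed} if $|\bJ_0|=1$ and each fixed component of $\bJ_0$ tends to zero in probability as $N\to\infty$. A uniformly random unit vector is an example.

\subsection{A Preview}

\begin{theorem}\label{thm:main}
For every $p\geq1$ there are a summable sequence $B_1,B_2,\ldots$ and constants $c,C,t_0>0$ with the following properties. Take the teacher $\bB=(B_1,\ldots,B_N)$ and an uninformed start, fix $t\geq t_0$, and let $N\to\infty$.
\begin{itemize}
\item[(i)] For every on-line rule (\ref{eq:rules}) with admissible $f_\mu$, with probability tending to one,
\begin{equation}
\min_{\mu\leq Nt}E(\bJ_\mu)\ \geq\ t^{-C/\log\log t}.
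\label{eq:main}
\end{equation}
\item[(ii)] The same holds for every batch rule (\ref{eq:rules}) with admissible $f_\mu$ that obeys the speed limit $\bra f_\mu(m)^2\ket^{1/2}\leq t\,|\bJ_\mu|$ for $\mu\leq Nt$.
\item[(iii)] For the on-line perceptron rule with $\eta=1$, the expectation of $E(\bJ_\mu)$, averaged over $\mu<Nt$, is at most $t^{-c/\log\log t}$ for all large $N$.
\end{itemize}
\end{theorem}
Some speed limit is natural in $(ii)$, since for $N\to\infty$ a batch learning rate only changes the unit of time. In $(i)$ none is imposed.

The mechanism is a ratchet. To reach a small error the student must come extremely close to a certain direction $\ba$. We arrange that any approach to $\ba$ builds up a component along a second direction $\bb$, and that near $\ba$ the forces able to remove this component are weaker than any power of the error. The student can get rid of it by moving away from $\ba$, but acquires it again on returning.

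Section 2 lists the properties of a teacher that produce the ratchet, and derives three inequalities for the macroscopic flow. Section 3 transfers them to the microscopic process, without assuming Gaussian fields. Section 4 constructs a teacher with these properties on infinitely many scales, and section 5 deduces the theorem.

Throughout we use two standard facts about a unit vector $\bu$:
\[
\bra(\bu\cdot\bxi)^{2k}\ket\leq(2k-1)!!,\qquad \Pr[|\bu\cdot\bxi|>x]\leq2e^{-x^2/2}.
\]
By H\"older's inequality the first also gives $\bra|\bu\cdot\bxi|\ket\geq\frac12$.

\section{Macroscopic Flow Near a Trap}

\subsection{Observables and Traps}

Split the first $n$ inputs into two blocks $I_A$ and $I_B$, and call the other $N-n$ the tail. Let $\ba$ and $\bb$ be the unit vectors obtained by restricting $\bB$ to $I_A$ and to $I_B$ and normalising. Our observables are
\[
\alpha=\ba\cdot\bJ,\qquad\beta=\bb\cdot\bJ,\qquad r=|\bv|\quad\text{with}\quad\bv=\bJ-\alpha\ba .
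\]
We write $\sigma$ for the length of the tail of $\bJ$, and $\zeta$ for the tail's contribution to $\bJ\cdot\bxi$. Note that $|\beta|\leq r$ and $\sigma\leq r$.

Put $M=26+7p$, let $\Gamma\geq2^n$, and put $\delta=\Gamma^{-M}$. We say that the teacher has an {\em $(n,\Gamma)$-trap} if there is a non-empty event $Z$, determined by the inputs in $I_A$, for which the following hold.
\begin{itemize}
\item[(T1)] On $Z$ one has $|\ba\cdot\bxi|\leq\delta$ and $T\,\bb\cdot\bxi\geq-\delta$. Off $Z$ one has $T\,\ba\cdot\bxi\geq1/\Gamma$.
\item[(T2)] $\Pr[Z^c,\ \ba\cdot\bxi\in I]\leq\Pr[Z]-1/\Gamma$ for every interval $I$ of length $1/\Gamma$.
\item[(T3)] $\max_{\bxi\in Z}|\bg\cdot\bxi|\geq|\bg|/\Gamma$ for every $\bg\perp\ba$ supported on $I_A$. Also $b_i^2\leq\frac14$ for all $i$.
\item[(T4)] If $E(\bJ)<2^{-n-5}$, then $\alpha>0$ and $r\leq\delta\alpha$.
\end{itemize}
Thus block $A$ either decides the answer clearly or almost abstains, and in the latter case block $B$ decides unless it almost abstains too. Sections 2 and 3 prove the following.

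\begin{proposition}\label{prop:trap}
Let $\Gamma$ exceed a constant depending only on $p$, and let $(B_1,\ldots,B_N)$ have an $(n,\Gamma)$-trap, with the same blocks, for all large $N$. Take an uninformed start and an admissible on-line rule, or an admissible batch rule with $\bra f_\mu(m)^2\ket^{1/2}\leq\Gamma|\bJ_\mu|$. Then, with probability tending to one as $N\to\infty$, $E(\bJ_\mu)\geq2^{-n-5}$ for all $\mu\leq N\Gamma$.
\end{proposition}

\subsection{Three Inequalities for the Flow}

Let $\rho=\Gamma^{-3}$ and define the cone $\Omega=\{\bJ:\alpha>0,\ r\leq\rho\alpha\}$. For a student $\bJ$ and an admissible $f$ put
\[
\bD=\bra T\bxi f(m)\ket,\qquad F=\bra f(m)^2\ket^{1/2},\qquad P=\bra\one_Z\,|\bb\cdot\bxi|\,f(m)\ket .
\]
Here $\bD$ is the mean velocity of $\bJ$, and $|\bD|\leq F$ by the Cauchy--Schwarz inequality. The quantity $P\geq0$ drives the ratchet.

\begin{lemma}\label{lem:flow}
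For $\bJ\in\Omega$ and admissible $f$,
\begin{align}
\bb\cdot\bD&\geq P/\Gamma-3\delta F,\label{eq:D1}\\
|\ba\cdot\bD|&\leq2\Gamma P+2\delta F,\label{eq:D2}\\
F&\leq\Gamma^{18+7p}P\qquad\text{if }\ \beta\leq r\Gamma^{-5}\ \text{ and }\ \delta\alpha\leq r\Gamma^{-7}.\label{eq:D3}
\end{align}
\end{lemma}
The first inequality says that $\beta$ can hardly decrease. The third says that, while $\beta$ is small, the student cannot move without driving it up. We derive the first two here and the third in appendix A.1.

Let $\cA$ be the event $|\zeta|\leq\alpha/8\Gamma$. It depends only on the tail, and $\Pr[\cA^c]\leq2e^{-\Gamma^4/128}\leq\delta^2$. On $\cA$ we have $|\bv\cdot\bxi|\leq\sqrt n\,r+\alpha/8\Gamma\leq d$, where $d=\alpha/4\Gamma$. Put $f_*=f(2d)$. On $Z\cap\cA$ the margin is at most $\delta\alpha+d\leq2d$, so
\begin{equation}
P\ \geq\ \Pr[Z]\,\Pr[\cA]\,\bra|\bb\cdot\bxi|\ket\,f_* .
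\label{eq:Plower}
\end{equation}

We split $\bb\cdot\bD=\bra T\,\bb\cdot\bxi\,f(m)\ket$ into three parts. On $Z$, (T1) gives $T\,\bb\cdot\bxi\geq|\bb\cdot\bxi|-2\delta$, so this part is at least $P-2\delta F$. The part on $Z^c\cap\cA^c$ is at least $-\delta F$, by Cauchy--Schwarz.

On $Z^c\cap\cA$ the answer $T$ is fixed by block $A$, and the margin lies within $d$ of $x=\alpha|\ba\cdot\bxi|\geq4d$. The positive and negative parts of $T\,\bb\cdot\bxi$ both have conditional mean $\frac12\bra|\bb\cdot\bxi|\ket$. Hence this part is at least
\begin{equation}
-\tfrac12\Pr[\cA]\,\bra|\bb\cdot\bxi|\ket\ \big\bra\one_{Z^c}\,[f(x-d)-f(x+d)]\big\ket .
\label{eq:loss}
\end{equation}
Now write
\[
f(x-d)-f(x+d)=\int_0^{f_*}dy\ \one[f(x+d)\leq y<f(x-d)] .
\]
For fixed $y$, monotonicity confines the contributing $x$ to an interval of length $2d$. This confines $\ba\cdot\bxi$ to two intervals of length $1/2\Gamma$. By (T2) the last average in (\ref{eq:loss}) is therefore at most $2f_*(\Pr[Z]-1/\Gamma)$. In view of (\ref{eq:Plower}), expression (\ref{eq:loss}) is at least $-(1-1/\Gamma)P$. Adding the three parts gives (\ref{eq:D1}).

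In $\ba\cdot\bD$ the parts on $Z$ and on $Z^c\cap\cA^c$ are each at most $\delta F$ in absolute value. The part on $Z^c\cap\cA$ is at most $\Pr[\cA]f_*$. By (\ref{eq:Plower}) and $\Pr[Z]\geq2^{-n}\geq1/\Gamma$, this is at most $2\Gamma P$, which gives (\ref{eq:D2}).

\section{The Microscopic Process: Proof of the Ratchet}

In this section $n$ and $\Gamma$ are fixed, $\mu\leq N\Gamma$, and $o(1)$ refers to $N\to\infty$. All estimates are uniform over the rules. We treat on-line learning first.

\subsection{The Tail Limits the Step Size}

Write one step as $\bJ'=\bJ+sT\bxi$, with $s=f_\mu(m)/N$. Put $\hat\zeta=\zeta/\sigma$ and $\hat\bv=\bv/r$, read as zero when the denominator vanishes. With probability $1-o(1)$,
\begin{equation}
|\hat\zeta_\mu|\leq\log N\ \text{ and }\ |\hat\bv_\mu\cdot\bxi^\mu|\leq\log N\ \text{ for all }\mu,\qquad\frac1N\sum_\mu\hat\zeta_\mu^2\leq2\Gamma .
\label{eq:good}
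\end{equation}
The first two statements follow from a union bound. The third follows from Chebyshev's inequality, since $\hat\zeta_\mu^2$ has conditional mean at most one and bounded variance. We assume (\ref{eq:good}) in all pathwise estimates below.

We have $\sigma'^2=\sigma^2+2sT\zeta+(N-n)s^2$ and $2s|\zeta|\leq Ns^2/4+4\zeta^2/N$. For $N\geq2n$ this gives
\begin{equation}
\sigma'^2\ \geq\ \sigma^2\big(1-4\hat\zeta^2/N\big)+\tfrac14Ns^2 .
\label{eq:tail}
\end{equation}
In particular, however large the learning rate,
\begin{equation}
s\leq2\sigma'/\sqrt N,\qquad\sigma\leq(1+o(1))\,\sigma' .
\label{eq:step}
\end{equation}
Put $S_\mu=\sigma_0^2+N\sum_{\nu<\mu}s_\nu^2$. Induction on (\ref{eq:tail}) also gives
\begin{equation}
\sigma_\mu^2\ \geq\ \tfrac14S_\mu\prod_{\nu<\mu}\big(1-4\hat\zeta_\nu^2/N\big)\ \geq\ \tfrac14e^{-16\Gamma}S_\mu .
\label{eq:S}
\end{equation}

\subsection{Weights Do Not Acquire the Wrong Sign}

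The student might evade the ratchet by entering $\Omega$ with a negative $\beta$. We show that this does not happen: with probability $1-o(1)$,
\begin{equation}
\beta_\mu\geq-o(1)\,|\bJ_\mu|\qquad\text{for all }\mu\leq N\Gamma .
\label{eq:sign}
\end{equation}

Take $i\in I_B$ with $B_i>0$; the case $B_i<0$ is symmetric. For any non-negative, non-increasing function $\phi$,
\begin{equation}
\bra T\xi_i\,\phi(m)\ket\geq0\qquad\text{whenever }J_i\leq0 .
\label{eq:restore}
\end{equation}
To see this, pair the questions that differ only in $\xi_i$. If $T$ differs within a pair, then $T\xi_i=1$ for both members. Otherwise the pair contributes $\phi(m_0+J_i)-\phi(m_0-J_i)\geq0$ for some $m_0$.

Consider $Y=-J_i\sqrt{N/S}$. One step changes it to
\[
Y'=Y\sqrt{1-\phi^2}-T\xi_i\,\phi,\qquad\phi=s\sqrt{N/(S+Ns^2)}\in[0,1].
\]
Since $\phi$ increases with $s$, it is a non-increasing function of the margin. Suppose $Y\geq8$, and put $x=-4T\xi_i\phi/Y$, so that $|x|\leq\phi/2$. Using $e^x\leq1+x+x^2$ and $e^x(1-e^{-2\phi^2})\geq\phi^2/4$ we find
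\[
(Y'_+)^4\ \leq\ Y^4e^{x-2\phi^2}\ \leq\ Y^4(1+x),
\]
where $Y_+=\max(Y,0)$. By (\ref{eq:restore}), $\bra x\ket\leq0$. If instead $Y<8$, then $Y'\leq9$.

It follows that $(Y_\mu)_+^4+9^4(N\Gamma-\mu)$ is a non-negative supermartingale. For an uninformed start its initial value is $o(N^2)$ in probability. The maximal inequality then gives $\max_\mu(Y_\mu)_+=o(\sqrt N)$ in probability. By (\ref{eq:S}) this means $J_i\geq-o(1)\sigma$ at all times. Summing over the finitely many $i\in I_B$ proves (\ref{eq:sign}).

\subsection{Integrating the Flow}

For each step $\mu_1$ with $\alpha_{\mu_1}>0$, rescale $\bJ$ so that $\alpha_{\mu_1}=1$. For $\mu\geq\mu_1$ define $\tilde f_\mu=\min(f_\mu,N^{1/8})$, which is again admissible, and $\tilde s=\tilde f_\mu(m)/N$. From now on $\bD_\mu$, $F_\mu$ and $P_\mu$ refer to $\tilde f_\mu$ and to the actual state $\bJ_\mu$. The four quantities
\[
\tilde s\,T\,\ba\cdot\bxi,\qquad\tilde s\,T\,\bb\cdot\bxi,\qquad\tilde s\,T\,\hat\bv\cdot\bxi,\qquad N\tilde s^2
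\]
have conditional means $\ba\cdot\bD/N$, $\bb\cdot\bD/N$, $\hat\bv\cdot\bD/N$ and $F^2/N$, and their $L^{16}$ norms are $O(N^{-3/4})$.

For martingale differences $d_\nu$, the inequalities of Burkholder and Doob give
\[
\Big\|\max_\mu\Big|\sum_{\nu\leq\mu}d_\nu\Big|\,\Big\|_{16}\leq\text{const}\,\Big(\sum_\nu\|d_\nu\|_{16}^2\Big)^{1/2}.
\]
In our case the right-hand side is $O(N^{-1/4})$. So, except with probability $O(N^{-2})$, all partial sums of the four quantities are within $N^{-1/8}$ of the sums of their conditional means. By a union bound we may assume this for all $\mu_1$ at once.

Now suppose that $E(\bJ_{\mu_2})<2^{-n-5}$ for some $\mu_2\leq N\Gamma$. By (T4), $\bJ_{\mu_2}\in\Omega$, whereas $\bJ_0\notin\Omega$ with probability $1-o(1)$. Let $\mu_1\leq\mu_2$ be the step at which the student last entered $\Omega$, and rescale as above.

By (\ref{eq:step}), a step ending in $\Omega$ changes the first $n$ weights by $o(1)\alpha'$ and lowers $\sigma$ by at most $o(1)\alpha'$. Since $\bJ_{\mu_1-1}\notin\Omega$, this and (\ref{eq:sign}) give
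\begin{equation}
r_{\mu_1}\geq\rho/2,\qquad\beta_{\mu_1}\geq-\varepsilon,\qquad\text{where }\varepsilon=\delta\Gamma^3=\Gamma^{-23-7p}.
\label{eq:entry}
\end{equation}

Let $\mu_*$ be the first step in $[\mu_1,\mu_2]$ with $\alpha>2$, or $\mu_2$ if there is none. On $[\mu_1,\mu_*]$ we have $\alpha\leq3$ and $\sigma\leq r\leq3\rho$. Summing (\ref{eq:tail}) over this interval gives
\[
\sum Ns^2\ \leq\ 36\rho^2+288\rho^2\Gamma\ \leq\ 1 .
\]
This has two consequences. First, $s-\tilde s\leq N^{-1/8}Ns^2$, so by (\ref{eq:good}) replacing $s$ with $\tilde s$ alters the sums of the first three quantities by $o(1)$. Secondly, $N^{-1}\sum F^2\leq1+o(1)$, so that certainly
\begin{equation}
\frac1N\sum F\ \leq\ 4\Gamma^2 .
\label{eq:budget}
\end{equation}

Take any subinterval of $[\mu_1,\mu_*]$ and let $\Pi=N^{-1}\sum P$ over it. From (\ref{eq:D1}), (\ref{eq:D2}), (\ref{eq:budget}) and the inequality $r'\geq r+sT\,\hat\bv\cdot\bxi$, the changes of our observables over the subinterval obey
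\begin{equation}
\Delta\beta\geq\Pi/\Gamma-\varepsilon,\qquad|\Delta\alpha|\leq2\Gamma\Pi+\varepsilon,\qquad\Delta r\geq-\frac1N\sum F-\varepsilon .
\label{eq:integrated}
\end{equation}

\subsection{The Contradiction}

On $[\mu_1,\mu_*]$ we have $\beta\leq3\rho$. So (\ref{eq:entry}) and (\ref{eq:integrated}) give $\Pi\leq\Gamma(3\rho+2\varepsilon)$, and then $|\Delta\alpha|\leq7/\Gamma$. Thus $\alpha$ never exceeds $2$, and $\mu_*=\mu_2$.

At the final step (T4) gives $\beta\leq r\leq2\delta\leq\varepsilon$. Apply the first inequality of (\ref{eq:integrated}) to $[\mu_1,\mu_2]$ and to each $[\mu,\mu_2]$. The result is
\[
\Pi\leq3\Gamma\varepsilon\ \text{ for the whole interval},\qquad\beta_\mu\leq2\varepsilon\ \text{ throughout}.
\]
Let $\mu_3\leq\mu_2$ be the first step after $\mu_1$ with $r\leq\rho/4$. For $\mu_1\leq\mu<\mu_3$ both conditions of (\ref{eq:D3}) hold. The last inequality of (\ref{eq:integrated}) now gives
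\[
\tfrac14\Gamma^{-3}\ \leq\ r_{\mu_1}-r_{\mu_3}\ \leq\ \Gamma^{18+7p}\cdot3\Gamma\varepsilon+\varepsilon\ \leq\ 4\Gamma^{-4}.
\]
This is false for $\Gamma>16$. Proposition \ref{prop:trap} is thereby proved for on-line learning.

\subsection{Batch Learning}

A batch step is exactly $\bD/N$, so neither truncation nor martingales are needed. Its length is at most $\Gamma|\bJ|/N$, which keeps $|\bJ|$ between $e^{-2\Gamma^2}$ and $e^{\Gamma^2}$. By (\ref{eq:restore}), a weight with the wrong sign never moves further in the wrong direction. This gives (\ref{eq:sign}) and, the steps being small, (\ref{eq:entry}). On $[\mu_1,\mu_*]$ we have $|\bJ|\leq4$, so (\ref{eq:budget}) follows directly from the speed limit. The inequalities (\ref{eq:integrated}) and the contradiction are then unchanged.

\section{Construction of the Teacher}

Conditions (T1) and (T4) pull in opposite directions. To force $r\leq\delta\alpha$, block $A$ must produce a field that is non-zero but smaller than any exponential in $n$. Yet (T1) forbids it to produce fields of intermediate size, which rules out a geometric sequence of weights. We will obtain the small field from a single near-cancellation among otherwise generic numbers.

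\subsection{Rigid Lists}

We build a list of numbers $w_1,w_2,\ldots$ and use each one twice: $B_{2i-1}=B_{2i}=w_i$. The field of the first $2k$ inputs is then $2\,c\cdot w$, with $c_i=\frac12(\xi_{2i-1}+\xi_{2i})$. We call any $c\in\{0,\pm1\}^k$ a {\em pattern} and $c\cdot w$ its {\em value}. A pattern of value zero is a {\em relation}. A finite list is {\em rigid} if its relations span $w^\perp$.

Consider a rigid list of length $k$ with a reference entry $w_*=1$, and put $U=k^k$. Choose $k-1$ independent relations and delete the column of $w_*$. The remaining matrix is invertible, and Cramer's rule yields two facts.
\begin{itemize}
\item[(R1)] All entries satisfy $|w_i|\leq U$ and lie in $U_0^{-1}\mathbb{Z}$, for one integer $1\leq U_0\leq U$.
\item[(R2)] If a vector $G$ satisfies $|c\cdot G|\leq\epsilon$ for all relations $c$, then $|G_i-G_*w_i|\leq U\epsilon$ for all $i$.
\end{itemize}

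\subsection{One Stage of the Construction}

We start from a long list of ones, which is rigid, and extend it in stages. We describe one stage, in units where the current reference entry is $1$. If the current list has length $k$, let $q$ be the power of two with $200Mk\leq q<400Mk$. Put
\[
\delta=q^{-q/20},\qquad\Gamma=\delta^{-1/M},\qquad W=q^{q/4},\qquad L=3^{5q},\qquad\ell=q/16 .
\]
The initial list is taken so long that $q$ always exceeds any required constant depending on $p$. In particular
\begin{equation}
U,\ L,\ 4^{6q}\ \leq\ \Gamma^{1/10}.
\label{eq:sizes}
\end{equation}
Let $H$ be a $q\times q$ Hadamard matrix, with entries $\pm1$ and $H^{\sf T}H=qI$. It allows us to multiply $q$ numbers by $q$ at the cost of only $q$ extra entries. Braces will denote fractional parts.

\medskip\noindent{\bf List A.}
Choose $\omega\in q^{-q}\mathbb{Z}$ and integers $k_i\in[1,q/8]$ for $0\leq i<q/2$. List $A$ consists of the current list, $q$ further entries equal to $1$, and the entries
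\[
x_i=\{q^i\omega\}\quad(0\leq i<q),\qquad y=Hx,\qquad z_j=\Big\{\sum_{i:\,k_i\geq j}x_i\Big\}\quad(1\leq j\leq q/8).
\]
It has at most $4q$ entries. The number $\tau=\{\sum_jz_j\}$ is the value of the pattern that adds all $z_j$ and subtracts a suitable number of ones. In appendix A.2 we prove:

\begin{lemma}\label{lem:gap}
One can choose $\omega$ and the $k_i$ such that $1/4W\leq\tau\leq1/2W$, and such that every value of list $A$ is, in absolute size, either at most $1/W$ or at least $\Delta_0=1/(2LU)$.
\end{lemma}

The definitions of $y$ and $z$ are relations, with the integer parts supplied by the ones. So are the identities $(H^{\sf T}y)_i=x_{i+1}+\lfloor qx_i\rfloor$, in which $x_q=0$. From these we obtain:
\begin{equation}
|c\cdot G|\leq\epsilon\ \text{ for all relations of list }A\quad\Longrightarrow\quad|G_i-G_*w_i|\leq\Gamma^{1/10}\epsilon\ \text{ on list }A .
\label{eq:rigidA}
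\end{equation}
Indeed, the deviation $G_i-G_*w_i$ is at most $U\epsilon$ on the old entries, by (R2), and at most $\epsilon$ on the ones. Its values $X_i$ on the $x_i$ obey $|qX_i-X_{i+1}|\leq(2q+1)\epsilon$ with $X_q=0$, so $|X_i|\leq3\epsilon$. On $y$ and $z$ it is then at most $4q\epsilon$.

\medskip\noindent{\bf List B.}
Put $e_i=\tau q^{i-\ell}$ for $0\leq i\leq2\ell$, and pad $e$ with zeros to a vector of length $q$. List $B$ consists of $e_0,\ldots,e_{2\ell}$, the $q$ entries of $\tilde e=He$, and four {\em spare} copies of $e_3$. We have the relations
\begin{equation}
\tilde e=He,\qquad(H^{\sf T}\tilde e)_i=e_{i+1}\quad(0\leq i<2\ell),\qquad e_\ell=\sum_jz_j-\Big\lfloor\sum_jz_j\Big\rfloor,
\label{eq:relB}
\end{equation}
and those equating each spare copy with $e_3$. They determine list $B$ from list $A$, so the combined list is rigid. It has between $q$ and $6q$ entries. We pass it to the next stage, with $e_0$ as the new reference entry.

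\medskip
The parameter $q'$ of the next stage satisfies
\begin{equation}
200Mq\leq q'\leq2400Mq .
\label{eq:growth}
\end{equation}
Each stage adds entries of total absolute size at most $2q^2$ in its own units, and multiplies the unit by a factor between $q^{-q}$ and $q^{-q/4}$. So the infinite list is summable, and
\begin{equation}
\text{all later stages together have absolute size at most }\ 3q'^2e_0\leq\tfrac12e_3 .
\label{eq:later}
\end{equation}

\subsection{Every Stage Is a Trap}

Let $I_A$ and $I_B$ be the inputs belonging to lists $A$ and $B$ of one stage. Then $n\leq12q$, and $2^n\leq\Gamma^{1/10}$. Let $Z$ be the event that the value of list $A$ is at most $1/W$ in absolute size. Note that
\[
\ba\cdot\bxi=\sqrt2\,c\cdot w_A/|w_A|,\qquad2\leq|w_A|\leq\Gamma^{1/5},\qquad\Delta_0\geq\tfrac12\Gamma^{-1/5}.
\]
We verify the four conditions for any $N\geq n$.

\medskip\noindent{\bf (T1).}
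Off $Z$ the value of list $A$ has size at least $\Delta_0$. List $B$ and all later entries have total size at most $q^{-q/8}<\Delta_0$. Hence $T\,\ba\cdot\bxi\geq\Delta_0/|w_A|\geq1/\Gamma$.

On $Z$ we have $|\ba\cdot\bxi|\leq1/W\leq\delta$. By (\ref{eq:later}), $T$ times the value of list $B$ is at least $-2/W$. Since $|w_B|\geq e_{2\ell}\geq q^\ell/4W$, it follows that $T\,\bb\cdot\bxi\geq-12q^{-\ell}\geq-\delta$.

\medskip\noindent{\bf (T2).}
Because each entry is used twice, the value of list $A$ is the difference of two independent uniformly random subset sums. By Lemma \ref{lem:gap} the subset sums form clusters of diameter at most $1/W$, at mutual distances at least $\Delta_0$. Let $\pi_1,\pi_2,\ldots$ be the probabilities of the clusters, from left to right. Then $\Pr[Z]=\sum_i\pi_i^2$.

The condition $\ba\cdot\bxi\in I$ confines the value to an interval of length at most $\Delta_0/2$. Off $Z$ the values in this interval have a common sign, say positive. The pairs of clusters $(i,j)$ producing them have $i>j$, and no two such pairs share their first or their second index. Their total probability is at most
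\[
\sum_{(i,j)}\tfrac12(\pi_i^2+\pi_j^2)\ \leq\ \Pr[Z]-\tfrac12\pi_1^2\ \leq\ \Pr[Z]-2^{-n-1}\ \leq\ \Pr[Z]-1/\Gamma .
\]

\medskip\noindent{\bf (T3).}
For a vector $\bg$ put $G_i=g_{2i-1}+g_{2i}$ and $G_i'=g_{2i-1}-g_{2i}$. The questions with pattern $c$ give the fields
\begin{equation}
c\cdot G+\sum_{i:\,c_i=0}\pm G_i',
\label{eq:fields}
\end{equation}
and all choices of signs occur. Let $\bg\perp\ba$ be supported on $I_A$, and let $\epsilon=\max_Z|\bg\cdot\bxi|$. Then $|c\cdot G|\leq\epsilon$ for every relation of list $A$, and the choice $c=0$ gives $|G_i'|\leq\epsilon$. By (\ref{eq:rigidA}), $\bg$ lies within $\sqrt n\,\Gamma^{1/10}\epsilon$ of a multiple of $\ba$. Hence $|\bg|\leq\Gamma\epsilon$.

Every entry of list $B$ has size at most $2|e|$, while $|w_B|^2\geq|\tilde e|^2=q|e|^2$. Hence $b_i^2\leq2/q\leq\frac14$.

\medskip\noindent{\bf (T4).}
Let $E(\bJ)<2^{-n-5}$, and form $G$ and $G'$ from the first $n$ weights of $\bJ$. We write $G(e_i)$ for the component belonging to the entry $e_i$.

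By (\ref{eq:later}), a pattern of value at least $e_3$ has $T=1$ whatever the tail inputs are. The Paley--Zygmund inequality and symmetry give $\Pr[\zeta\leq-\sigma/2]\geq3/32$. If one of the fields (\ref{eq:fields}) of such a pattern were at most $\sigma/2$, the error would be at least $\frac3{64}2^{-n}$. Therefore
\begin{equation}
c\cdot G\ >\ \tfrac12\sigma+\sum_{i:\,c_i=0}|G_i'|\qquad\text{whenever }c\cdot w\geq e_3 .
\label{eq:consistent}
\end{equation}

Apply this to each spare copy on its own, and to $e_4$ minus all four spare copies. Let $\epsilon>0$ be the least component of $G$ on a spare copy. We find that $G(e_4)\geq4\epsilon$. We also find that $G(e_4)$ exceeds $\sigma/2$, every $|G_i'|$, and the components of $G$ on the spare copies.

Next apply (\ref{eq:consistent}) to the least spare copy plus or minus a relation. This gives $|c\cdot G|\leq\epsilon$ for every relation that avoids the spare copies. From (\ref{eq:relB}) we obtain
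\[
|G(e_{i+1})-qG(e_i)|\leq(q+1)\epsilon\qquad(0\leq i<2\ell).
\]
By induction, $q/2\leq G(e_{i+1})/G(e_i)\leq2q$ for $i\geq4$, and $|G(e_i)|\leq G(e_4)$ for $i<4$. Consequently
\begin{equation}
\epsilon\leq(2/q)^{\ell-4}G(e_\ell),\qquad|G_i|\leq(2q)^{\ell+1}G(e_\ell)\ \text{ on list }B.
\label{eq:chain}
\end{equation}
The last relation in (\ref{eq:relB}), together with (\ref{eq:rigidA}) and (\ref{eq:chain}), gives
\[
G(e_\ell)\ \leq\ G_*\tau+q\,\Gamma^{1/10}\epsilon\ \leq\ G_*\tau+\tfrac12G(e_\ell).
\]
So $G_*>0$ and $G(e_\ell)\leq2G_*\tau\leq2|\bJ|/W$.

Compare $\bJ$ with the positive multiple of $\ba$ whose components are $\frac12G_*w_i$. We have shown that $\sigma$, and each of the first $n$ components of the difference, is at most $2(2q)^{\ell+1}G(e_\ell)$ in size. The distance between the two vectors is thus at most
\[
4\sqrt{n+1}\,(2q)^{\ell+1}|\bJ|/W\ \leq\ q^{-q/8}|\bJ| .
\]
This implies $\alpha>0$ and $r\leq\delta\alpha$.

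\section{The Optimal Learning Curve of the Teacher}

\subsection{Lower Bound for All Admissible Rules}

Let $q_j$ and $\Gamma_j$ be the parameters of stage $j$. Given a large $t$, take the first $j$ with $\Gamma_j\geq t$. Extend the rule beyond step $Nt$ by $f_\mu=0$. Proposition \ref{prop:trap} shows that $E\geq2^{-12q_j-5}$ up to time $t$, in the on-line and in the batch case.

Since $\Gamma_{j-1}<t$, we have $q_{j-1}\log q_{j-1}<20M\log t$. By (\ref{eq:growth}) it follows that $q_j=O(\log t/\log\log t)$. This proves parts $(i)$ and $(ii)$ of Theorem \ref{thm:main}.

\subsection{Upper Bound for the Perceptron Rule}

Let $\gamma$ be the entry $e_0$ of stage $j$, in the units of the initial list. Then $\gamma\geq\prod_{i\leq j}q_i^{-q_i}\geq q_j^{-2q_j}$. Choose one input for each of $e_0,\ldots,e_{2\ell}$ and fix all other inputs. The $2^{2\ell+1}$ resulting teacher fields are at least $2\gamma$ apart, so
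\[
\Pr[\,|\bB\cdot\bxi|<\gamma\,]\leq2^{-q_j/8}.
\]

Each update of the perceptron rule raises $|\bJ|^2$ by at most $1/N$, and raises $\bB\cdot\bJ$ by $|\bB\cdot\bxi|/N$. Up to time $t$ the total increase of $\bB\cdot\bJ$ is therefore at most $3|\bB|\sqrt t$. So at most $3N|\bB|\sqrt t/\gamma$ updates have $|\bB\cdot\bxi|\geq\gamma$. The probability of an update is at least $E(\bJ_\mu)$, and the time-averaged expected error is thus at most
\[
2^{-q_j/8}+3|\bB|\,q_j^{2q_j}\,t^{-1/2}.
\]
Take the last $j$ with $q_j^{2q_j}\leq t^{1/4}$. By (\ref{eq:growth}), $q_j$ is at least a constant times $\log t/\log\log t$. As $|\bB|$ is bounded, part $(iii)$ follows.

\subsection{Summary in a Table}

The middle column lists the known asymptotics for Gaussian fields. The last column refers to the teacher built above with $p=1$.
\begin{center}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|l|l|l|}
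\hline
Rule & Gaussian fields & Present teacher\\
\hline\hline
On-line perceptron, $\eta=1$ & $E\propto t^{-1/3}$ & $t^{-\Theta(1/\log\log t)}$ (time average)\\
\hline
On-line perceptron, best rate & $E\sim4/\pi t$ & $E\geq t^{-C/\log\log t}$\\
\hline
On-line AdaTron, best rate & $E\sim4/3t$ & $E\geq t^{-C/\log\log t}$\\
\hline
Best admissible on-line rule & $E\sim0.88/t$ & $E\geq t^{-C/\log\log t}$\\
\hline
Batch perceptron, speed limit & exponential & $E\geq t^{-C/\log\log t}$\\
\hline
\end{tabular}
\end{center}
The result has three limitations. The limit $N\to\infty$ is taken before $t\to\infty$, as in the Gaussian theory. The constants are very large, so the effect is not one to look for in simulations. Finally, the proof uses both conditions in (\ref{eq:class}) and the form (\ref{eq:rules}). It does not cover non-monotone rules, the exponential loss, momentum, or separate learning rates for individual weights.

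\section{Bibliographical Notes}

The setting, the Gaussian results in the table and the warning about quickly decaying teachers are from Mace and Coolen \cite{MC}. The optimal on-line rule is due to Kinouchi and Caticha \cite{KC}; for fixed rules and time-dependent rates see also \cite{BR,BSS}. The bound $O(t^{-1}\log t)$ for consistent students follows from \cite{BEHW}.

The closest earlier result known to us is that of Servedio \cite{Ser02}, who showed that the classical perceptron algorithm, with its constant rate, does not learn all threshold functions efficiently from uniform binary inputs. The underlying difficulty is the existence of threshold functions that need integer weights $n^{\Omega(n)}$, proved by H\aa stad \cite{Has} and extended by Alon and V\~u \cite{AV}. The same functions show that approximation to error $E$ can require weights $E^{-\Omega(\log\log(1/E))}$; see \cite{Ser07,DDFS}, the second of which also gives a quasi-polynomial upper bound. The scale $\log t/\log\log t$, and the use of orthogonal sign matrices to generate very unequal weights, come from this line of work. Those bounds concern the size of the weights and do not restrict a rule that may choose its own step sizes. What is new here is a bound for all schedules and all admissible rules at once, including those tuned to the teacher. It rests on the ratchet of sections 2 and 3 and on the gap of Lemma \ref{lem:gap}.

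Lower bounds for whole families of convex losses are known when the labels are noisy \cite{LS,DKTZ}. There the minimiser of the loss is itself a poor classifier. Our task is realisable, and the obstruction lies in the dynamics. A different obstruction to on-line learning, caused by discrete student weights, is studied in \cite{KU}. The argument in section 5.2 is the usual soft-margin form of the perceptron convergence proof, as in \cite{FS}; related upper bounds for other losses appear in \cite{FCG}. The martingale inequalities can be found in \cite{HH}.

\appendix
\section{Appendix: Two Calculations}

\subsection{Proof of Inequality (\ref{eq:D3})}

Let $\bg$ and $\bh$ be the restrictions of $\bv$ to $I_A$ and $I_B$. Then $\bg\perp\ba$ and $r^2=|\bg|^2+|\bh|^2+\sigma^2$. Consider
\[
X=\one_Z\,(\bb\cdot\bxi)(\bv\cdot\bxi).
\]
Its mean is $\bra X\ket=\Pr[Z]\beta\leq r\Gamma^{-5}$. In $\bra X^2\ket$ the cross terms vanish by symmetry, and (T3) gives
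\[
\bra X^2\ket=\bra\one_Z(\bg\cdot\bxi)^2\ket+\Pr[Z]\Big(|\bh|^2+2\beta^2-2\sum_ib_i^2h_i^2+\sigma^2\Big)\ \geq\ r^2\Gamma^{-3}.
\]
By Cauchy--Schwarz, $\bra X^2\ket\leq3r^2$ and $\bra X^4\ket\leq105r^4$. H\"older's inequality then yields
\[
\bra|X|\ket\ \geq\ \bra X^2\ket^{3/2}\bra X^4\ket^{-1/2}\ \geq\ 5r\Gamma^{-5}.
\]
The negative part of $X$ therefore has mean at least $2r\Gamma^{-5}$. By Cauchy--Schwarz again, $\Pr[X\leq-r\Gamma^{-5}]\geq\frac13\Gamma^{-10}$.

Discard the event $|\bv\cdot\bxi|>\Gamma r$, which has probability at most $2e^{-\Gamma^2/2}$. An event of probability at least $\Gamma^{-11}$ remains. On it $Z$ occurs and $\Gamma^{-6}\leq|\bb\cdot\bxi|\leq\sqrt n\leq\Gamma$. So $T=\sgn(\bb\cdot\bxi)$ by (T1), and
\[
m=\alpha T\,\ba\cdot\bxi+X/|\bb\cdot\bxi|\ \leq\ \delta\alpha-r\Gamma^{-6}\ \leq\ -r\Gamma^{-7}.
\]
It follows that $P\geq\Gamma^{-17}f(-r\Gamma^{-7})$.

On the other hand, every question has $m\geq-\delta\alpha-|\bv\cdot\bxi|\geq-r-|\bv\cdot\bxi|$. Condition (\ref{eq:class}) implies $f(\lambda u)\leq(2\lambda)^pf(u)$ for $u<0$ and $\lambda\geq1$. Hence
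\[
F\ \leq\ (2\Gamma^7)^p\,\big\bra(1+|\hat\bv\cdot\bxi|)^{2p}\big\ket^{1/2}f(-r\Gamma^{-7})\ \leq\ \Gamma^{1+7p}f(-r\Gamma^{-7})\ \leq\ \Gamma^{18+7p}P .
\]

\subsection{Proof of Lemma \ref{lem:gap}}

Put $Q=q^q$ and $K_*=\sum_{i<q/2}k_iq^i$. Then $\tau=\{K_*\omega\}$ and $0<K_*\leq q^{q/2}$. Modulo one, the value of a pattern $c$ of list $A$ equals $V_c+K_c\omega$. Here $V_c\in U_0^{-1}\mathbb{Z}$ is the contribution of the old entries, and
\[
K_c=K_c^0+\sum_{i<q/2}\chi_c(k_i)\,q^i .
\]
The integer $K_c^0$ comes from $x$ and $y$ and depends only on $c$. The number $\chi_c(k)$ is the sum of the coefficients of $z_1,\ldots,z_k$ in $c$, so that $|\chi_c(k)-\chi_c(k')|\leq|k-k'|$.

\medskip\noindent{\bf Choice of the $k_i$.}
We arrange that the congruence
\begin{equation}
jK_*+j'K_c\equiv0\pmod Q
\label{eq:resonance}
\end{equation}
has no solution $(c,j,j')$ with $1\leq j'\leq L$ and $2j'\leq|j|\leq W$.

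Fix such a triple. At two different arguments in $[1,q/8]$, the function $k\mapsto jk+j'\chi_c(k)$ takes values differing by at least $|j|/2$ and at most $3|j|q/16$. Take two different vectors $(k_i)$, and let $i$ be the highest index at which they differ. Their left-hand sides in (\ref{eq:resonance}) differ by at least $|j|q^i(\frac12-\frac38)>0$, and by at most $Wq^{q/2}<Q$. So each triple excludes at most one vector. There are at most $3^{4q}\cdot2WL$ triples, which is fewer than the $(q/8)^{q/2}$ vectors. We fix a vector that is not excluded.

\medskip\noindent{\bf Choice of $\omega$.}
Draw $\omega$ uniformly from $Q^{-1}\mathbb{Z}$ modulo one. Then $\tau$ is uniform on a subgroup of the circle of order at least $Q/K_*\geq8W$. Hence
\begin{equation}
\Pr[1/4W\leq\tau\leq1/2W]\ \geq\ 1/8W .
\label{eq:tau}
\end{equation}

Call $c$ {\em resonant} if (\ref{eq:resonance}) holds for some $1\leq j'\leq L$ and $|j|\leq W$. If $c$ is not resonant, the only solution with $|j|\leq W$ and $|j'|\leq L$ is $j=j'=0$, because $0<WK_*<Q$.

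Let $\|x\|$ be the distance from $x$ to $\mathbb{Z}$. The Fej\'er kernel
\[
\Phi_W(x)=\sum_{|j|<W}\Big(1-\frac{|j|}W\Big)e^{2\pi{\rm i}jx}=\frac{\sin^2\pi Wx}{W\sin^2\pi x}
\]
is non-negative, and is at least $W/3$ for $\|x\|\leq1/2W$. For a non-resonant $c$ the product $\Phi_W(K_*\omega)\Phi_L(V_c+K_c\omega)$ has mean one, since only its constant term survives the average. Therefore
\[
\Pr\big[\,\tau\leq1/2W,\ \|V_c+K_c\omega\|\leq1/2L\,\big]\ \leq\ 9/(WL).
\]
Summed over at most $3^{4q}$ patterns, this is less than the bound (\ref{eq:tau}). So there is an $\omega$ for which $\tau$ lies in the required range and every non-resonant value exceeds $1/2L\geq\Delta_0$ in size.

For a resonant $c$, our choice of the $k_i$ forces $|j|<2j'$. From $j'K_c\omega\equiv-j\tau\pmod1$ we see that the value of $c$ lies within $2\tau\leq1/W$ of $(j'U_0)^{-1}\mathbb{Z}$. Its size is then either at most $1/W$, or at least $1/(LU)-1/W\geq\Delta_0$. This proves the lemma.

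\end{document}
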